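# Sharp Asymptotic Bounds on Rare False Selections by Frequent Voting across Data Types and Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frequent-voting screening ranks predictors by the fraction of sub-samples on which a distance covariance test rejects, with the aim of putting different data types on one scale. We ask whether an inactive predictor's chance of selection still depends on its type, and which types are extreme. The sample size tends to infinity with fixed distributions and a fixed sub-sampling ratio $c$. For a test level $\alpha\le0.2$ and a vote threshold $\theta\ge1/2$, we answer the question whenever $\alpha$ or $1-\theta$ is below a non-explicit constant depending only on $c$. The limiting false selection probability is then largest exactly when predictor and response are both binary, and its infimum is the limit along Gaussian predictors of growing dimension. For fixed $\theta$ and $\alpha\to0$, the extremes are $\alpha^{1/c+o(1)}$ and $\alpha^{1/c^2+o(1)}$. We also prove an explicit upper bound for all $\alpha<1/2\le\theta$. At $\alpha=0.05$ and $c=\theta=0.8$, it lowers the known bound from 0.034 to 0.012, while the binary and high-dimensional values are 0.0090 and 0.0036.

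*Key words and phrases:* Distance covariance; Ehrhard inequality; Gaussian quadratic form; Stability selection; Variable screening

## 1. Introduction

A study of risk factors may screen a binary indicator, a continuous score and a long vector of imaging features against one response. Screening by distance correlation (Li et al., 2012) then favors predictors of large dimension, even inactive ones. Moon and Chen (2026) proposed frequent voting as a remedy. A level-$\alpha$ test of independence is run on sub-samples containing a fraction $c$ of the data, and a predictor is kept if more than a fraction $\theta$ of the tests reject.

Every inactive predictor has asymptotic mean vote $\alpha$, whatever its type. Selection, however, depends on the upper tail of the vote. This leads to our question: *how much can the probability of false selection vary with the type and dimension of the data, and which data attain the extremes?*

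Existing error bounds do not distinguish between types. Moon and Chen (2026) state the Chebyshev-type bound $c\alpha(1-\alpha)/\{2(\theta-\alpha)^2\}$. Meinshausen and Bühlmann (2010), Shah and Samworth (2013), and Sun and Melikechi (2026) bound selection frequencies for general base selectors. De Bin et al. (2016) found that the bootstrap inflates the inclusion frequencies of multi-category noise variables, and favored sub-sampling. Bühlmann and Yu (2002) derived the limit of a subagged indicator of an asymptotically normal statistic, and our Theorem 1(i) is a routine extension of their idea. The effect of boundary curvature on resampling frequencies is familiar from Efron and Tibshirani (1998).

We show that voting is not neutral between types, and we determine both extremes when $\alpha$ or $1-\theta$ is small. The bias runs opposite to that of distance correlation: binary noise is selected most often, and high-dimensional Gaussian noise least often. For binary data, the statistic is the square of one linear statistic, whose sub-sample and full-sample versions have correlation $\sqrt c$. In high dimension, it is a nearly normal sum of many squares, and the correlation is only $c$. The main work is to prove that every other data type lies between these two, uniformly in the dimension.

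Geometrically, this is an extremal problem for Gaussian measures of ellipsoids, in which binary data correspond to a slab. Slabs are known to be extremal for far tails of quadratic forms with a given mean (Székely and Bakirov, 2003), for dilations of symmetric convex sets (Latała and Oleszkiewicz, 1999), and for the perimeter of symmetric sets of measure close to one (Barchiesi and Julin, 2020). Borell (1985) bounds convex functionals of a smoothed indicator by those of a half-space. Our functional is the tail of a conditional probability. It is not convex, and these results give neither of its extremes.

Section 2 states the results, Section 3 gives numerical values, and Section 4 discusses limitations. All proofs are in the appendix.

## 2. False selection probability of frequent voting

Consider $n$ independent copies of a predictor $X$ and a response $Y$, both Euclidean vectors. Categorical variables are coded as vectors. Let $\mathrm{dCov}^2_S$ be the empirical squared distance covariance (Székely et al., 2007) on the sub-sample $S$. The vote is
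$$V_{n;m}=\binom nm^{-1}\sum_{|S|=m}\mathbf 1\{m\,\mathrm{dCov}^2_S>\hat\tau\}.$$
We use two conditions.

(C1) $X$ and $Y$ are independent and non-constant, have finite first moments, and have laws that do not change with $n$.

Under (C1), $m\,\mathrm{dCov}^2_S$ converges in law to $Q(Z)=\sum_j\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables. We call a summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1>0$ a *spectrum*. It has *rank one* if $\lambda_2=0$. Define $\tau$ by $P\{Q(Z)>\tau\}=\alpha$.

(C2) $m/n\to c\in(0,1)$, and $\hat\tau\to\tau$ in probability.

Let $Z'$ be an independent copy of $Z$, let $W=\sqrt c\,Z+\sqrt{1-c}\,Z'$, and put
$$V(z)=P\{Q(W)>\tau\mid Z=z\},\qquad \beta_\lambda=P\{V(Z)>\theta\}.$$
Write $\Phi$ and $\phi$ for the distribution function and density of a standard normal variable $N$, and let $\bar\Phi=1-\Phi$. Set
$$x=\bar\Phi^{-1}(\alpha),\qquad a=\bar\Phi^{-1}(\alpha/2),\qquad t=\Phi^{-1}(\theta).$$
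Unless stated otherwise, $0<\alpha<1/2\le\theta<1$. Our reference values are
$$\Psi(r)=\bar\Phi\Big(\frac{x+t\sqrt{1-r^2}}{r}\Big)\quad(0<r\le1),\qquad \beta_{\rm bin}=2\bar\Phi(\mu_t/\sqrt c),\tag{2.1}$$
where $\mu_t>0$ solves $P(|\mu_t+\sqrt{1-c}\,N|>a)=\theta$. The function $\Psi$ is strictly increasing.

**Theorem 1.** *Assume (C1)–(C2).*

*(i) $V_{n;m}$ converges in law to $V(Z)$, which has no atoms. Hence $P(V_{n;m}>\theta)\to\beta_\lambda$. If finitely many predictors and $Y$ are mutually independent, their votes converge jointly to independent limits.*

*(ii) The spectrum has rank one if and only if $X$ and $Y$ each take exactly two values. In that case $\beta_\lambda=\beta_{\rm bin}$.*

*(iii) Along any spectra with $\lambda_1^2/\sum_j\lambda_j^2\to0$, we have $\beta_\lambda\to\Psi(c)$. This occurs for $X\sim N(0,I_d)$ as $d\to\infty$, for any $Y$.*

The next theorem needs no smallness condition.

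**Theorem 2.** *For every spectrum, every $c\in(0,1)$ and all $0<\alpha<1/2\le\theta<1$,*
$$\beta_\lambda\le\Psi(\sqrt c).$$
*Moreover, the number $r_\lambda(\theta)$ defined by $\beta_\lambda=\Psi\{r_\lambda(\theta)\}$ is nondecreasing in $\theta\in[1/2,1)$.*

We may read $r_\lambda(\theta)$ as an effective correlation between the sub-sample and full-sample statistics. Its monotonicity carries a lower bound from simple majority voting to every higher threshold. Our main result follows.

**Theorem 3.** *(Extremal data types) For each $c\in(0,1)$ there is $\epsilon_c>0$ with the following property. If $0<\alpha\le0.2$, $1/2\le\theta<1$ and $\min(\alpha,1-\theta)\le\epsilon_c$, then every spectrum satisfies*
$$\Psi(c)<\beta_\lambda\le\beta_{\rm bin},$$
*with equality on the right if and only if it has rank one.*

**Remark 1.** By Theorem 1, these bounds are the exact infimum and maximum over all laws satisfying (C1). For fixed $\theta$ and $\alpha\to0$, (2.1) gives $\beta_{\rm bin}=\alpha^{1/c+o(1)}$ and $\Psi(c)=\alpha^{1/c^2+o(1)}$. Thus the data type changes the exponent of the error probability.

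**Remark 2.** Some restriction on the tuning is necessary. At $c=0.8$ and $\theta=1/2$, letting $\alpha\uparrow1/2$ gives $\Psi(c)\to0.5$, whereas $\beta_{\rm bin}$ tends to about 0.45.

Any two fixed types can be compared at the top of the ranking through $w_\lambda=(\tau/\lambda_1)^{1/2}$.

**Theorem 4.** *Fix $\alpha$, $c$ and a spectrum. As $\theta\to1$,*
$$\sqrt c\;\bar\Phi^{-1}(\beta_\lambda)-t\sqrt{1-c}\longrightarrow w_\lambda .$$
*Consequently, $\beta_{\lambda'}/\beta_\lambda\to0$ whenever $w_{\lambda'}>w_\lambda$.*

**Corollary 1.** *Screen $p$ binary predictors together with $p$ predictors of one fixed non-binary law. Assume that the predictors and the response are mutually independent, and that (C1)–(C2) hold for each predictor. Fix $k$, and let first $n\to\infty$ and then $p\to\infty$. The probability that the $k$ largest votes all belong to binary predictors tends to one.*

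### 2.1 Choosing the threshold

Let $\beta_0\le\bar\Phi(x/\sqrt c)$ be a target error probability. By Theorem 2, the threshold
$$\theta=\Phi\Big\{\frac{\sqrt c\;\bar\Phi^{-1}(\beta_0)-x}{\sqrt{1-c}}\Big\}$$
guarantees $\beta_\lambda\le\beta_0$ for every data type. At $\alpha=0.05$ and $c=0.8$, taking $\theta=0.84$ guarantees 0.01, while the Chebyshev-type bound exceeds 0.02 for every $\theta$. In the range of Theorem 3, a tuning guarantees $\beta_0$ for all data types if and only if $\beta_{\rm bin}\le\beta_0$.

## 3. Numerical values

Table 1 evaluates the formulas at the tunings used by Moon and Chen (2026). The entries are limiting values and involve no simulation.

Table 1: False selection probabilities and upper bounds for $\alpha=0.05$ and $c=0.8$.

| $\theta$ | High-dimensional, $\Psi(c)$ | Binary, $\beta_{\rm bin}$ | Theorem 2, $\Psi(\sqrt c)$ | Chebyshev-type bound |
|---|---|---|---|---|
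| 0.5 | 0.0199 | 0.0284 | 0.0330 | 0.0938 |
| 0.7 | 0.0072 | 0.0141 | 0.0178 | 0.0450 |
| 0.8 | 0.0036 | 0.0090 | 0.0119 | 0.0338 |
| 0.9 | 0.0013 | 0.0046 | 0.0066 | 0.0263 |

The ratio of the binary to the high-dimensional value grows from 1.4 to 3.6 down the table. In each row, the worst case over all data types lies between the binary value and the bound of Theorem 2.

## 4. Discussion

A common vote threshold acts as a stricter test on high-dimensional Gaussian predictors than on binary data. A user who wants equal error rates should calibrate the threshold separately for each spectrum.

Our results have two limitations. First, Theorem 3 is proved by contradiction and gives no numerical value for $\epsilon_c$. It covers $\alpha=0.05$ when $\theta$ is close enough to one, but we have not proved that it covers the rows of Table 1. Second, the sample size tends to infinity before the dimension or the number of predictors. The simulations of Moon and Chen (2026), where false selections split about evenly between dimensions, use $n\le200$ and predictors correlated with the active ones. They are therefore not directly comparable with our limits.

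## Appendix A: Proofs

### Preliminaries

Put $\rho=\sqrt c$ and $\sigma=\sqrt{1-c}$. Positive constants $C,\eta$ may change from line to line and may depend on $c$. Along a sequence they do not depend on the index, and statements are meant for all large indices.

We drop coordinates with $\lambda_j=0$ and regard $Z$ as a Gaussian element, with full support, of the Hilbert space $\{z:Q(z)<\infty\}$. Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ its unit ball, and $\mathcal G(A)=\Phi^{-1}\{P(Z\in A)\}$. We use three standard facts (see Bogachev, 1998).

(G1) For convex Borel sets and $0<s<1$, $\mathcal G\{sA+(1-s)A'\}\ge s\mathcal G(A)+(1-s)\mathcal G(A')$ (Ehrhard, 1983). Hence, for a continuous convex $f$, the map $q\mapsto\mathcal G(f\le q)$ is concave, and the median of $f(Z)$ is at most its mean (Kwapień, 1994).

(G2) $\mathcal G(A+s\mathbb B)\ge\mathcal G(A)+s$ for $s\ge0$ (the Gaussian isoperimetric inequality).

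(G3) $|\mathcal G(A+h)-\mathcal G(A)|\le|h|$ (Kuelbs and Li, 1998).

Let $g=\Phi^{-1}(V)$ and $y(t)=\mathcal G(g\le t)$, so that $\beta_\lambda=\bar\Phi\{y(t)\}$. Since $g(z)=-\mathcal G[(\{Q\le\tau\}-\rho z)/\sigma]$, (G1) shows that $g$ is convex and $y$ is concave. By (G3) and then (G2),
$$|g(z+h)-g(z)|\le\rho|h|/\sigma,\qquad y(t')\ge y(t)+\sigma(t'-t)/\rho\quad(t'\ge t).\tag{A.1}$$

Write $U(z)=Q(z)-EQ(Z)$ and $T=\tau-EQ(Z)$. Given $Z=z$, the variable $U(W)$ has mean $cU(z)$, and its second and third cumulants are
$$\kappa_2(z)=\sum_j\lambda_j^2(2\sigma^4+4c\sigma^2z_j^2),\qquad \kappa_3(z)=\sum_j\lambda_j^3(8\sigma^6+24c\sigma^4z_j^2).$$

**Lemma 1.** *Let $\sum_j\ell_j(Z_j+\delta_j)^2$, with $\ell_j\ge0$, have finite mean and variance one. Let $F$ be this variable centered, $\kappa$ its third cumulant, and $\ell=\max_j\ell_j$. Then $8\ell^3\le\kappa\le6\ell$, $EF^4\le15$, and $P(F\le-q)\le e^{-q^2/2}$ for $q\ge0$. Moreover,*
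$$\sup_q\big|P(F\le q)-\Phi(q)+\kappa(q^2-1)\phi(q)/6\big|\le C\ell\kappa .$$

*Proof.* For $k\ge2$, the $k$th cumulant is $2^{k-1}(k-1)!\sum_j\ell_j^k(1+k\delta_j^2)$. This gives the moment bounds and shows that the fourth cumulant is at most $8\ell\kappa$. The law is infinitely divisible with positive jumps. Hence $Ee^{-sF}\le e^{s^2/2}$ for $s\ge0$, which gives the lower tail bound, and the characteristic function satisfies
$$|\log\varphi(s)+s^2/2+i\kappa s^3/6|\le\ell\kappa s^4/3.$$
Its explicit form gives $|\varphi(s)|\le\exp\{-s^2/(2+8\ell^2s^2)\}$. So for $|s|\le1/\ell$,
$$|\varphi(s)-e^{-s^2/2}(1-i\kappa s^3/6)|\le C\ell\kappa(s^4+s^6)e^{-s^2/10},$$
and $|\varphi(s)|\le e^{-1/(10\ell^2)}$ otherwise. Apply Esseen's smoothing inequality with cutoff $\ell^{-4}$. □

Let $\psi(s)=\log Ee^{sU(Z)}$. For $q>0$, let the saddle point $s$ solve $\psi'(s)=q$, and put
$$I(q)=sq-\psi(s),\quad b_j=2s\lambda_j,\quad\nu_j=\frac{b_j}{1-b_j},\quad u^2=\frac12\sum_j\nu_j^2.$$
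Then $2\psi=\sum_j\{-\log(1-b_j)-b_j\}$ and $2I=\sum_j\{\nu_j-\log(1+\nu_j)\}$, so
$$u^2/(1+\nu_1)\le2I\le u^2,\qquad u^2-2I\le\textstyle\sum_j\nu_j^3.\tag{A.2}$$
Let $\zeta(q)=\Phi^{-1}[P\{U(Z)\le q\}]$. By (G1), $\zeta$ is concave and $\zeta(0)\ge0$.

**Lemma 2.** *(i) $P\{U(Z)>q\}\asymp e^{-I(q)}/(1+u)$, with absolute constants.*

*(ii) Suppose that $1/2\le\operatorname{Var}U(Z)\le1$, $s\ge1$ and $b_1\le b_*<1$. With $\gamma=8\sum_j\lambda_j^3$, we have $\zeta(q)=\{2I(q)\}^{1/2}+O(\gamma)$, where the constant depends only on $b_*$.*

*Proof.* Exponential tilting gives $P\{U(Z)>q\}=e^{-I}E(e^{-uF};F>0)$, where $F=\sum_j\nu_j(Z_j^2-1)/(2u)$. Let $\zeta_F(\cdot)=\Phi^{-1}\{P(F\le\cdot)\}$, which is concave.

Since $EF^4\le15$, the Paley–Zygmund inequality gives $P(\pm F>\eta)\ge\eta$. Concavity then yields $\zeta_F'\le C$ on $[0,\infty)$. Chebyshev's inequality supplies an absolute $K$ with $\zeta_F(K)\ge\zeta_F(1)+1$, so $\zeta_F'\ge1/K$ on $[0,1]$. The density of $F$ is thus bounded above on $[0,\infty)$ and below on $[0,1]$. This proves (i).

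For (ii), put $r=(2I)^{1/2}$ and $M(u)=e^{u^2/2}\bar\Phi(u)$. We have $u\asymp r\asymp s$ and $\sum_j\nu_j^3\asymp\gamma s^3$. Lemma 1 gives $E(e^{-uF};F>0)=M(u)+O(\gamma)$. The expectation and $M(u)$ are both of order $1/s$, so their logarithms differ by $O(\gamma s)$. By (A.2) and $|(\log M)'(u)|\le1/u$, also $\log\{M(u)/M(r)\}=O(\gamma s)$. Hence
$$|\zeta^2-r^2|/2\le|\log\bar\Phi(\zeta)-\log\bar\Phi(r)|=O(\gamma s),$$
and (ii) follows. □

**Lemma 3.** *Let $\lambda_1=1$, and fix $k\ge1$, $h>0$ and $t_0\ge0$. Define $y_k$ like $y$, but from the vote $V_k=P(\sum_{j>k}\lambda_jW_j^2>\tau-h^2\mid Z)$. If $y_k(t_0)\ge(h+\sigma t_0)/\rho$, then $y(t)\ge(h+\sigma t)/\rho-o(1)$ as $t\to\infty$. The $o(1)$ term depends only on $k,h,t_0,c$.*

*Proof.* Fix $0<h'<h$ and let $f(q)=\exp\{-(\rho q-h')_+^2/(2\sigma^2)\}$. We have
$$1-V\ge P(|W_{\le k}|\le h\mid Z)\,(1-V_k),$$
and the two factors are independent. The first is at least $\eta f(|Z_{\le k}|)$, as one sees by integrating over the ball of radius $h-h'$ centered at the point of $h'\mathbb B$ nearest to $\rho Z_{\le k}$. By (A.1), $\Phi^{-1}(V_k)$ is stochastically at most $\max\{t_0,(\rho N-h)/\sigma\}$. So the second factor is stochastically at least $\eta f(|N|)$.

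Since $f(q)f(q')\ge f\{(q^2+q'^2)^{1/2}\}$, the variable $1-V$ is stochastically at least $\eta f(\chi_{k+1})$. Therefore $\beta_\lambda\le P\{\rho\chi_{k+1}>h'+\sigma t-o(1)\}$. Now use $\bar\Phi^{-1}\{P(\chi_{k+1}>q)\}=q-o(1)$ and let $h'\uparrow h$. □

### Proof of Theorem 1

(i) There is a continuous map $f_X$ into a separable Hilbert space with $\|f_X(q)-f_X(q')\|^2=2|q-q'|$, and likewise $f_Y$ (see Lyons, 2013). Under (C1), $f_X(X)$ and $f_Y(Y)$ are square integrable, and we center them. With bars denoting sub-sample means,
$$m\,\mathrm{dCov}_S^2=\Big\|m^{-1/2}\sum_{i\in S}f_X(X_i)\otimes f_Y(Y_i)-m^{1/2}\bar f_X\otimes\bar f_Y\Big\|^2.$$
The last term is $o_P(1)$. The spectrum is that of $\operatorname{Cov}f_X(X)\otimes\operatorname{Cov}f_Y(Y)$.

The moment $EV_{n;m}^k$ is the probability that $k$ independently drawn sub-samples all reject. The cells of their Venn diagram have convergent proportions, and each pairwise overlap is $cm+o_P(m)$. Apply the Hilbert space central limit theorem on each cell. The $k$ statistics converge jointly to $Q(\rho Z+\sigma Z^{(l)})$, $l\le k$, with independent copies $Z^{(l)}$. Thus $EV_{n;m}^k\to EV(Z)^k$, which gives convergence in law. The same argument applies to mixed moments of several predictors, whose summands are uncorrelated. Finally, $V$ is strictly increasing in $|z_1|$, so $V(Z)$ has no atoms.

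(ii) The covariance of $f_X(X)$ has rank one exactly when the image of the support is collinear. Three distinct collinear images would give distances with $d_3=(\sqrt{d_1}+\sqrt{d_2})^2$, contrary to the triangle inequality. The formula for $\beta_{\rm bin}$ follows from the definition of $V$.

(iii) Normalize $2\sum_j\lambda_j^2=1$. If $\lambda_1\to0$, then $\kappa_2(Z)\to1-c^2$ in probability. By Lemma 1, $U(Z)$ is asymptotically standard normal and $V(Z)=\Phi[\{cU(Z)-T\}/\sqrt{1-c^2}]+o_P(1)$. Hence, for any bounded thresholds $T$ and fixed $t$,
$$y(t)=(T+t\sqrt{1-c^2})/c+o(1).\tag{A.3}$$
At level $\alpha$ we have $T\to x$, which gives the limit $\Psi(c)$.

For independent $X,X'\sim N(0,I_d)$, write $|X-X'|^2=2d(1+q)$, so that $Eq^4=O(d^{-2})$. Use $|\sqrt{1+q}-1-q/2|\le q^2/2$ and double centering. The kernel $\langle f_X(X),f_X(X')\rangle$ then differs from $\langle X,X'\rangle/\sqrt{2d}$ by $o(1)$ in $L^2$. Its operator norm tends to zero and its Hilbert–Schmidt norm tends to $2^{-1/2}$. The ratio of these norms is multiplicative under tensor products. □

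### Proof of Theorem 2

By Markov's inequality, $y$ is finite near any $t\ge0$. Let $k$ be its right derivative at $t$. Then $k\ge\sigma/\rho$ by (A.1), and concavity gives
$$\alpha=E\Phi\{g(Z)\}=E\bar\Phi\{y(N)\}\ge E\bar\Phi\{y(t)+k(N-t)\}=\bar\Phi\Big\{\frac{y(t)-kt}{\sqrt{1+k^2}}\Big\}.$$
Thus $y(t)\ge x\sqrt{1+k^2}+kt\ge(x+\sigma t)/\rho$, which is the first claim.

Define $k_*\ge k$ by $y(t)=x\sqrt{1+k_*^2}+k_*t$, so that $r_\lambda(\theta)=(1+k_*^2)^{-1/2}$. For $t'\ge t$, concavity gives
$$y(t')\le y(t)+k_*(t'-t)=x\sqrt{1+k_*^2}+k_*t'.$$
This is the second claim. □

### Proof of Theorem 3: the lower bound

Suppose that $y(t)\ge(x+t\sqrt{1-c^2})/c$ along a sequence of spectra and tunings with $x+t\to\infty$. Normalize $2\sum_j\lambda_j^2=1$ and put $\gamma=8\sum_j\lambda_j^3$. After passing to a subsequence, we are in one of three cases.

*Case 1: $\lambda_1\ge\eta$.* Lemma 1 of Laurent and Massart (2000) gives $P\{U(Z)\ge\sqrt{2q}+2\lambda_1q\}\le e^{-q}$, so $T\le\lambda_1x^2+C(1+x)$. With probability at least $1/2$, the conditional mean and variance of $\sum_{j\ge2}\lambda_j(W_j^2-1)$ are bounded by $C$. On that event, Lemma 1 shows that this sum is below $-C(1+t)$ with conditional probability at most $\bar\Phi(t+1)$. If also
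$$\rho Z_1\ge\sigma(t+1)+\{x^2+C'(1+x+t)\}^{1/2}$$
for a large constant $C'$, then $1-V\le2\bar\Phi(t+1)<\bar\Phi(t)$. Hence $y(t)\le(x+\sigma t)/\rho+o(x+t)$, a contradiction.

In the other two cases $\lambda_1\to0$, and by Theorem 2 it suffices to prove $cy(0)<x$. Since $\kappa_2(z)\ge\sigma^4$, Lemma 1 shows that the conditional median of $U(W)$ is
$$cU(z)-\{1/6+o(1)\}\kappa_3(z)/\kappa_2(z),\tag{A.4}$$
uniformly in $z$. If this exceeds $T$, then $V(z)>1/2$. For bounded $D>0$ we use the identity
$$cU(z)-D\kappa_3(z)=cU_D(z)-D\sigma^4(1+2c)\gamma,\tag{A.5}$$
where $U_D(z)=\sum_j\lambda_j(1-24D\sigma^4\lambda_j^2)(z_j^2-1)$. The form $U_D(Z)$ has variance $1+o(\gamma)$ and third cumulant $\gamma+o(\gamma)$. Define $\zeta_D,\psi_D,I_D$ from it as before.

*Case 2: $\lambda_1\to0$ and $x$ is bounded.* By the lower tail bound in Lemma 1, $\kappa_2(Z)\ge1-c^2-\sqrt{\lambda_1}$ except with probability $e^{-\eta/\lambda_1}=o(\gamma)$. Outside this event, (A.4) is at least (A.5) with $D\to1/\{6(1-c^2)\}$.

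Lemma 1 also gives $T=x+\gamma(x^2-1)/6+o(\gamma)$, and $\zeta_D(q)=q-\gamma(q^2-1)/6+o(\gamma)$ for bounded $q$. Substituting $q=\{T+D\sigma^4(1+2c)\gamma\}/c$ yields
$$cy(0)\le x-\frac{(1-c)\gamma}{6}\Big(\frac{x^2}{c}-\frac{c}{1+c}\Big)+o(\gamma)<x.$$
The last step uses $\alpha\le0.2$, which gives $x^2>1/2>c^2/(1+c)$.

*Case 3: $\lambda_1\to0$ and $x\to\infty$.* Here $T\to\infty$. For $0<T_0\le T$, put $J=2\zeta(T_0/2)-\zeta(T_0)$. The tangent to $\zeta$ at $T$ has intercept at least $J$ and slope at most $\zeta(T_0)/T_0$. So for $e\ge0$,
$$c\,\zeta\{(T+e)/c\}\le\zeta(T)-(1-c)J+e\,\zeta(T_0)/T_0.\tag{A.6}$$

Fix $b_*<1$, let $T_0=\min[T,\psi'\{b_*/(2\lambda_1)\}]$, and let $s$ be its saddle point. Then $s\le T_0\le s/(1-b_*)$ and $s\to\infty$. Put
$$\psi_3=\psi(s)-s^2/2=\sum_j\sum_{k\ge3}\frac{b_j^k}{2k}\ge\frac{\gamma s^3}{6}.$$
Using $s/2$ in the Legendre transform at $T_0/2$ gives
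$$4I(T_0/2)-I(T_0)\ge\psi(s)-4\psi(s/2)\ge\psi_3/2.$$
The function $r(q)=\{2I(q)\}^{1/2}$ satisfies $r(q)\le q$, so
$$2r(T_0/2)-r(T_0)\ge\psi_3/(2T_0),\qquad\psi_3/(\gamma T_0)\to\infty.\tag{A.7}$$
By Lemma 2(ii), $J\ge\psi_3/(3T_0)$ and $\zeta(T_0)\le2T_0$.

Suppose first that $T_0<T$, so that $b_1=b_*$. We have $sT_0\le s^2+C_*\psi_3$, with $C_*$ depending only on $b_*$. Therefore
$$\liminf\frac{\psi_3}{\lambda_1T_0}\ge\liminf\frac{2}{1/\psi_3+C_*/s^2}\ge\sum_{k\ge3}\frac{b_*^k}{k}.$$
Choose $b_*$ so that the last sum exceeds $12/(1-c)$. The median (A.4) is at least $cU(z)-2\lambda_1$. Thus (A.6) with $e=2\lambda_1$ gives $cy(0)<x$.

Suppose next that $T_0=T$. Take $D=\sigma^{-4}$, so that (A.4) is at least $cU_D(z)-3\gamma$ for every $z$. The coefficients of $U_D$ are $\{1-o(1)\}\lambda_j$, uniformly in $j$. Its saddle points at $T/2$ and $T$ are therefore $1+o(1)$ times those of $U$. At these saddle points, $0\le\psi-\psi_D\le C\gamma s$, and hence $0\le I_D-I\le C\gamma s$ at $T/2$ and $T$. Lemma 2(ii) gives $\zeta_D=r+O(\gamma)=\zeta+O(\gamma)$ at both points. Apply (A.6) to $\zeta_D$ with $e=3\gamma$. By (A.7),
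$$cy(0)\le x-(1-c)\psi_3/(2T)+O(\gamma)<x.\qquad\square$$

### Proof of Theorem 3: the upper bound

Normalize $\lambda_1=1$ and put $v=\sum_{j\ge2}\lambda_j^2$. Suppose that $v>0$ and $\beta_\lambda\ge\beta_{\rm bin}$ along a sequence with $a+t\to\infty$. Since $\mu_t\le a+\sigma t$,
$$y(t)\le(a+\sigma t)/\rho.\tag{A.8}$$
We pass to subsequences freely, and assume that either (I) $a\to\infty$, or (II) $a\to a^*<\infty$ and $t\to\infty$.

**Step 1. In case (I), $v\le C$ and $\lambda_2\le1-\eta$. In case (II), $v\to0$.**

Consider (I). Then $T>0$. Let $s,u,b_j,\nu_j$ refer to $q=T$. By Lemma 2(i) and (A.2), $u\to\infty$. By (G1), $V(z)>1/2$ implies $cU(z)>T$. Also $y(0)\le a/\rho$ by (A.1) and (A.8). Finally, $I(T/c)\ge I(T)/c+(1/c-1)\psi(s)$, and $u$ increases with $q$. Two applications of Lemma 2(i) give
$$a^{-1}(a\alpha)^{1/c}\asymp\bar\Phi(a/\rho)\le P\{U(Z)>T/c\}\le Cu^{-1}(u\alpha)^{1/c}e^{-(1/c-1)\psi(s)}.$$
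Hence $e^{2\psi(s)}\le Cu^2/a^2\le C/(1-b_1)$, by (A.2) and $I(T)\le\log(1/\alpha)$. Cancelling the contribution of the first coordinate leaves
$$\sum_{j\ge2}\{-\log(1-b_j)-b_j\}\le C.$$
So $b_2\le1-\eta$ and $\sum_{j\ge2}\nu_j^2\le C$. Since $u\to\infty$, we get $b_1\to1$. The claim follows from $\lambda_j=b_j/b_1$.

Consider (II). Assume that $\lambda_j\to\lambda_j^*$ and $\sum_{j>k}\lambda_j^2\to v_k^*\in[0,\infty]$ for all $j,k$, and suppose that $v_1^*>0$. We verify the hypothesis of Lemma 3 with some $h>a^*$, which contradicts (A.8). Write $Q_k=\sum_{j>k}\lambda_jZ_j^2$.

If $v_k^*\to0$ as $k\to\infty$, then $\lambda_2^*>0$. Choose $h>a^*$ and $\delta>0$ so that $P(Z_1^2+\lambda_2^*Z_2^2>h^2+2\delta)>\lim\alpha$. For large fixed $k$, the variance of $Q_k$ is small, so the level constraint forces $\tau-EQ_k\ge h^2+\delta$. Then $EV_k=P(Q_k>\tau-h^2)$ is as small as we wish. Markov's inequality gives $y_k(0)\ge h/\rho$.

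If $\inf_kv_k^*>0$, take $h=a^*+1$. Since $\tau\ge EQ(Z)-\sqrt{2+2v}$, the standardized threshold $(\tau-h^2-EQ_k)/\operatorname{sd}(Q_k)$ is eventually at least $-C$, with $C$ free of $k$. Choose $t_0$ so that
$$(-C+t_0\sqrt{1-c^2})/c-1\ge(h+\sigma t_0)/\rho.$$
For large fixed $k$, the ratio $\lambda_{k+1}/\operatorname{sd}(Q_k)$ is eventually as small as we wish. Then (A.3) gives the hypothesis of Lemma 3.

**Step 2. A strict comparison when $t\le t_1:=a^{-1}\log_+(1/v)$.**

Let $R(z)=\sum_{j\ge2}\lambda_j(z_j^2-1)$ and $\Sigma(z)=\operatorname{Var}\{R(W)\mid Z=z\}$. Put $\Lambda(s)=\log Ee^{sR(Z)}$ and
$$\Lambda_*=\Lambda(1/2),\qquad\Gamma=1+|R|/\sqrt v+\Sigma/v,\qquad L=1+t,\qquad\xi=\sigma t/a.$$
Step 1 and Hölder's inequality give
$$v/4\le\Lambda_*\le Cv,\qquad E\Sigma=2(1-c^2)v,\qquad Ee^{R/2+\eta\Gamma}\le C.\tag{A.9}$$
We have $aL\to\infty$ and $a/v\to\infty$, and $L^kv^{1/8}$ is bounded for each $k$. We may also assume that either $\xi\to0$ or $(1+\xi)\sqrt v\to0$. Indeed, $v\to0$ in case (II), and in case (I) the bound $\xi\ge\eta$ forces $\log(1/v)\ge\eta a^2$.

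Call $z$ *good* if $\Gamma(z)\le(a/v)^{1/8}$, and *bad* otherwise. This does not depend on $z_1$.

*(a) The critical value.* The function $G(q)=P(N^2>q)$ is log-convex on $[0,\infty)$. Its hazard rate $k_a$ at $a^2$ lies in $[1/2,C]$ and tends to $1/2$ in case (I). Put
$$d_0=\{\Lambda(k_a)-Kv/a^4\}/k_a,\qquad S=R(W)-d_0.$$
By (A.9), eventually $E(S^2e^{k_aS})\le Cv$, with $C$ free of the constant $K$. So for large $K$,
$$\frac{P(W_1^2+S>a^2)}{\alpha}\ge E(e^{k_aS};S\le a^2)\ge e^{Kv/a^4}-Cv/a^4>1.$$
The test therefore accepts whenever $W_1^2+S\le a^2$. We have $|d_0|\le Cv$ and $d_0=2\Lambda_*+o\{(1+\xi)v\}$; in case (II) the latter holds because $\xi\to\infty$. With $\pi(\mu,h)=P(|\mu+\sigma N|\le h)$,
$$1-V(z)\ge E\big[\pi\{\rho|z_1|,(a^2-S)_+^{1/2}\}\mid Z=z\big].\tag{A.10}$$

*(b) Expansion of $\pi$.* Write $\pi(\mu,h)=\bar\Phi\{(\mu-h)/\sigma\}(1-\varepsilon)$. Since Mills' ratio decreases, $0<\varepsilon\le e^{-2\mu h/\sigma^2}$. The first two derivatives of $\varepsilon$ are $O\{(1+\mu+h)^2\varepsilon\}$. Since $\pi(\mu_t,a)=\bar\Phi(t)$, we have $\mu_t\ge a-1$, $\mu_t\to\infty$ and
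$$0\le a+\sigma t-\mu_t\le Ce^{-2a\mu_t/\sigma^2}\le Ce^{-a^2-2at}.\tag{A.11}$$

Let $H=\phi/\bar\Phi$, so that $H(t)\ge t$ and $H(t)\asymp L$. For real $\delta$, put $\Delta=L|\delta|+L|S|/a$. On the region $\Delta\le1$, the Hessian of $\log\pi$ is bounded, and $(a^2-S)^{1/2}=a-S/(2a)+O(S^2/a^3)$. Hence
$$\log\frac{\pi\{\mu_t+\delta,(a^2-S)^{1/2}\}}{\bar\Phi(t)}=F+O\Big\{\frac{(1+\xi)\Delta^2}{L^2}\Big\},\qquad F=-B\delta-AS,$$
with constants $B\sim H(t)/\sigma$ and $A\sim B/(2a)$. As $|F|\le C\Delta$, it follows that
$$\frac{\pi\{\mu_t+\delta,(a^2-S)_+^{1/2}\}}{\bar\Phi(t)}\ge1+F+\frac{F^2}{2}-\frac{C(1+\xi)\Delta^2}{L^2}-C\Delta^3.\tag{A.12}$$
For large $C$, the right side is negative when $\Delta>1$. So (A.12) holds for all $\delta$ and $S$.

*(c) Good points.* Define $\delta(z)$ by
$$B\delta(z)=-A(cR-d_0)+A^2\Sigma/2-K'(1+\xi)v\Gamma^2/a^2.$$
On good points, $\omega=L\sqrt v\,\Gamma/a$ tends to zero uniformly, and $L^2\omega\le C$. The fourth moment bound in Lemma 1 gives $E(\Delta^k\mid z)\le C\omega^k$ for $k=2,3$, eventually with $C$ free of $K'$. The last two terms of (A.12) thus contribute at most $C(1+\xi)v\Gamma^2/a^2$ in conditional mean. On the other hand,
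$$E(F+F^2/2\mid z)\ge K'(1+\xi)v\Gamma^2/a^2.$$
Fix $K'$ large. By (A.10), a good point with $\rho|z_1|\le\mu_t+\delta(z)$ is not selected. In particular, no good point with $z_1=0$ is selected.

Let $H_0=H(\mu_t/\rho)/\rho\sim a(1+\xi)/c$. Log-concavity of $\bar\Phi$ gives
$$P(V>\theta,\text{ good})\le\beta_{\rm bin}\,E(e^{-H_0\delta(Z)};\text{ good}).$$
With $s_*=cH_0A/B\sim(1+\xi)/2$,
$$-H_0\delta=s_*R-\frac{s_*d_0}{c}-\frac{s_*A}{2c}\Sigma+O\Big\{\frac{(1+\xi)^2v\Gamma^2}{aL}\Big\}.$$
The last two terms tend to zero uniformly on good points, so we may linearize their exponential. Since $(s_*-1/2)\sqrt v\to0$, (A.9) gives $E(e^{s_*R}\Gamma^2)\le C$ and $E(e^{s_*R}\Sigma;\text{ bad})=o(v)$. Tilting by $e^{s_*R}$ increases the variance of each $Z_j$, $j\ge2$, and hence the mean of $\Sigma$. Therefore
$$\log E(e^{-H_0\delta};\text{ good})\le\Lambda(s_*)-\frac{s_*d_0}{c}-\frac{s_*A(1-c^2)v}{c}+o\{(1+\xi)^2v\}.$$

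Now $A\ge\{1-o(1)\}\xi/(2\sigma^2)$. Under either alternative for $\xi$, we have $\Lambda(s_*)\sim(1+\xi)^2\Lambda_*$ and $\xi v/4=\xi\Lambda_*+o\{(1+\xi)v\}$. Up to an error $o\{(1+\xi)^2v\}$, the right side is thus at most
$$(1+\xi)\Lambda_*\Big\{1+\xi-\frac1c-\frac{(1+c)\xi}{c}\Big\}=-\frac{(1+\xi)(1-c+\xi)\Lambda_*}{c}.$$
So $P(V>\theta,\text{ good})\le e^{-\eta v}\beta_{\rm bin}$.

*(d) Bad points.* By (G1), selection implies $cz_1^2+\sigma^2+cR>a^2+d_0$. Using $G(q)\le e^{-q/2}$ and (A.9),
$$P(V>\theta,\text{ bad})\le C\exp\{-a^2/(2c)-\eta(a/v)^{1/8}\}.$$
Since $t\le t_1$, we have $\beta_{\rm bin}\ge\exp\{-a^2/(2c)-C\log^2(a/v)\}$. The last probability is therefore $o(v\beta_{\rm bin})$, and
$$P(V>\theta,\text{ good})+2P(V>\theta,\text{ bad})\le e^{-\eta v}\beta_{\rm bin}.\tag{A.13}$$
This contradicts $\beta_\lambda\ge\beta_{\rm bin}$.

**Step 3. The range $t>t_1$.**

Step 2 applies with $t_1$ in place of $t$, because $t_1\to\infty$ in case (II). We extend its conclusion by applying isoperimetry to one half of a symmetric set, in the spirit of Latała and Oleszkiewicz (1999).

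The set $\mathcal S=\{g>t,\ z_1>0\}$ has probability $\beta_\lambda/2$. By (A.1), its enlargement $\mathcal S'=\mathcal S+\{\sigma(t-t_1)/\rho\}\mathbb B$ lies in $\{g>t_1\}$. If $z\in\mathcal S'$ has $z_1\le0$, then replacing $z_1$ by zero gives another point of $\mathcal S'$. By Step 2(c), such a $z$ is bad. Symmetry in $z_1$ and (A.13) now give
$$P(Z\in\mathcal S')\le e^{-\eta v}\,\bar\Phi(\mu_{t_1}/\rho)\le\bar\Phi\Big(\frac{\mu_{t_1}}{\rho}+\frac{\eta'v}{a+t_1}\Big)$$
for some $\eta'>0$. By (G2), and (A.11) at $t_1$,
$$\bar\Phi^{-1}(\beta_\lambda/2)\ge\frac{a+\sigma t}{\rho}+\frac{\eta'v}{a+t_1}-Ce^{-a^2}\min(1,v^2)>\frac{a+\sigma t}{\rho}\ge\frac{\mu_t}{\rho}.$$
The strict inequality holds because $a\to\infty$ in case (I) and $v\to0$ in case (II). Thus $\beta_\lambda<\beta_{\rm bin}$, a contradiction. □

### Proof of Theorem 4 and Corollary 1

Normalize $\lambda_1=1$. Since $V(z)\ge P(W_1>w_\lambda\mid Z=z)$, we have $y(t)\le(w_\lambda+\sigma t)/\rho$. Conversely, fix $0<h<w_\lambda$. Summability gives $EV_k\to0$ as $k\to\infty$, so Lemma 3 applies with $t_0=0$ for some $k$. Letting $h\uparrow w_\lambda$ proves the limit in Theorem 4. The statement on ratios follows from normal tail asymptotics.

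For the corollary, recall that the spectrum is a tensor product. The normalized spectrum $\lambda$ of a binary predictor is that of $\operatorname{Cov}f_Y(Y)$. The normalized spectrum $\lambda'$ of a non-binary predictor contains $\lambda$ together with further positive terms. Hence $w_{\lambda'}>w_\lambda$.

By Theorem 4 and the continuity of the limit laws, there are thresholds $\theta_p\to1$ with $p\beta_\lambda\to\infty$ and $p\beta_{\lambda'}\to0$. The limiting votes are independent by Theorem 1(i). So, with probability tending to one, at least $k$ binary votes exceed $\theta_p$ and no other vote does. □
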